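# Limits of shrinkage prediction under rotation invariant designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian prediction for a $d$-dimensional Normal mean when the Kullback–Leibler risk is averaged over independent rotation invariant laws of the training and future covariances. Kobayashi and Komaki stated that every nonconstant rotation invariant superharmonic prior, rescaled by the training covariance, then dominates the uniform prior.

First, we show that this is false for every $d\ge 4000$. The counterexample is the uniform prior plus a multiple of the Stein prior. For sufficiently large $d$, it needs only one future observation, four times as precise in its direction as the training data.

Next, we prove a replacement theorem for Normal scale mixtures whose mixing density satisfies a monotonicity and concavity condition. The Stein prior does dominate for all rotation invariant laws when $d$ exceeds an absolute constant. It dominates for every $d\ge3$ when the future information is less than one ninth of the training information. For each $d\ge3$ we also obtain one prior that dominates for all rotation invariant laws, and it can be taken proper when $d\ge5$.

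Finally, we transfer both results to linear regression. The failure occurs there for high-dimensional Gaussian designs with a small future error variance.

## 1 Introduction

Let $y\sim N_d(\mu,\Sigma)$, where $d\ge 3$, $\mu$ is unknown and $\Sigma$ is known. We predict an independent Normal observation $\tilde y$ whose mean is linear in $\mu$ and whose covariance is known. Write $W\succeq0$ for the Fisher information of $\tilde y$. Thus $W=\tilde\Sigma^{-1}$ if $\tilde y\sim N_d(\mu,\tilde\Sigma)$, and $W=\xi\xi^\top$ if $\tilde y\sim N_1(\xi^\top\mu,1)$.

The Bayesian predictive density $p_\pi$ of a prior $\pi$ has the Kullback–Leibler risk
$$R(\pi,\mu)=E_\mu\log\frac{p(\tilde y\mid\mu)}{p_\pi(\tilde y\mid y)}.$$
For the uniform prior $\pi_{\rm I}=1$, this equals $\frac12\log\det(I+\Sigma W)$.

When $\Sigma$ and $W$ are scalar matrices, Komaki (2001) showed that the Stein prior $\pi_{\rm S}\propto\|\mu\|^{2-d}$ dominates $\pi_{\rm I}$. George, Liang and Xu (2006) extended this to superharmonic priors. For general matrices, Kobayashi and Komaki (2008, Theorem 3.2) and George and Xu (2008) gave sufficient conditions that involve $W$.

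To obtain priors that do not depend on $W$, Kobayashi and Komaki averaged over the covariances. We say that $(\Sigma,W)$ has an *invariant law* if the two matrices are independent and the distribution of each is unchanged by orthogonal conjugation. We also require $P(W\ne0)>0$ and $E\log\det(I+\Sigma W)<\infty$. Define the rescaled prior and the averaged risk by
$$\pi_\Sigma(\mu)=\pi(\Sigma^{-1/2}\mu),\qquad \mathcal R(\pi,\mu)=E_{\Sigma,W}\,R(\pi_\Sigma,\mu).$$
The Bayes risks $\frac12E\log\det\{I+(\Sigma^{-1}+k^{-1}I)^{-1}W\}$ of the priors $\mu\sim N_d(0,kI)$ increase to the constant risk of $\pi_{\rm I}$. Hence $\pi$ is minimax exactly when $\mathcal R(\pi,\cdot)\le\mathcal R(\pi_{\rm I},\cdot)$.

Theorem 2.5, Corollary 2.6 and Theorem 4.1 of Kobayashi and Komaki, numbered as in the arXiv version, assert this inequality for every rotation invariant superharmonic $\pi$. Their proof rotates $\mu$ to a point $\mu^*$ that depends on the two covariances. The averaged risk, however, is invariant only under rotations that do not depend on them. Section 2 shows that the assertion itself is false. Section 3 establishes it, by a different method, for a class of priors that also contains proper priors. Their results for priors depending on $W$ are not affected.

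The closest related results concern squared error. Baranchik (1973) proved domination of least squares on average over Gaussian designs, and Huber and Leeb (2013) showed that it can fail conditionally on the design. Maruyama, Brown and George (2022) studied heteroscedastic estimation with the risk averaged over Normal distributions of $\mu$. Here $\mu$ is fixed, and the loss is that of a predictive density.

## 2 Superharmonic priors that are not minimax

We first standardize the problem. Put
$$\theta=\Sigma^{-1/2}\mu,\qquad V=(I+\Sigma^{1/2}W\Sigma^{1/2})^{-1},\qquad Q=I-V,$$
and let $m_\pi(x;V)=\int N_d(x;z,V)\pi(z)\,dz$. The gain over the uniform prior is
$$G:=R(\pi_{\rm I},\mu)-R(\pi_\Sigma,\mu)=E\log m_\pi(w;V)-E\log m_\pi(y;I),\tag{1}$$
where, from now on, $w\sim N_d(\theta,V)$ and $y\sim N_d(\theta,I)$. This is equation (7) of Kobayashi and Komaki. It follows by factoring the joint likelihood through its sufficient statistic, so it also holds for singular $W$.

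We normalize the Stein prior as $\pi_{\rm S}(\theta)=\int_0^\infty N_d(\theta;0,\tau I)\,d\tau$. The priors
$$\pi_\varepsilon=1+\varepsilon\pi_{\rm S},\qquad \varepsilon>0,$$
are rotation invariant and superharmonic. Let $\ell^*=3.92\ldots$ be the positive root of $(1+\ell)\log(1+\ell)=2\ell$.

**Theorem 2.1.** *Let $\Sigma=I$ and $W=Lee^\top$, where $e$ is uniform on the unit sphere, $L>0$ is independent of $e$, and $E\log(1+L)<\infty$. In each of the following cases there are $\varepsilon>0$ and $\mu$ such that*
$$\mathcal R(\pi_\varepsilon,\mu)>\mathcal R(\pi_{\rm I},\mu).$$

*(i) $d\ge4000$, and $L$ is a sufficiently large constant.*

*(ii) $L=L_d$ converges in probability to a constant $\ell>\ell^*$ as $d\to\infty$, and $d$ is sufficiently large.*

The proof integrates the risk over both $\mu$ and $\varepsilon$, which turns the logarithm in (1) into a fractional moment.

Fix $\alpha\in(0,1)$ and put $T=\alpha/(1-\alpha)$. For $0\le v\le1$, let $V_v={\rm diag}(v,1,\dots,1)$ and
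$$M_v(x)=\int_0^\infty N_d(x;0,V_v+\tau I)\,d\tau,\qquad J(v)=E\,M_v(x)^\alpha,\quad x\sim N_d(0,V_v+TI).$$
The integrand defining $M_v$ is at most $\tau^{-1/2}(1+\tau)^{-(d-1)/2}$. Thus $M_v(x)$ is bounded and jointly continuous, and $J$ is continuous on $[0,1]$.

**Lemma 2.2.** *Let $\Sigma$ and $W$ be as in Theorem 2.1. If every $\pi_\varepsilon$ is minimax, then $EJ(1/(1+L))\ge J(1)$.*

**Proof.** Average (1) over $W$ and over $\mu\sim N_d(0,TI)$, and rotate $e$ to the first axis. With $v=1/(1+L)$, minimaxity gives
$$E\log\{1+\varepsilon M_v(x)\}\ge E\log\{1+\varepsilon M_1(x')\}$$
for every $\varepsilon>0$. Here $x\sim N_d(0,V_v+TI)$ given $L$, and $x'\sim N_d(0,(1+T)I)$. Integrate against $\varepsilon^{-1-\alpha}d\varepsilon$. The result follows from Tonelli's theorem and
$$\int_0^\infty\log(1+\varepsilon z)\,\varepsilon^{-1-\alpha}d\varepsilon=c_\alpha z^\alpha,\qquad 0<c_\alpha<\infty.\qquad\square$$

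To evaluate $J$, we condition on the last $n=d-1$ coordinates. Assume $n\ge3$, and put
$$s=x_2^2+\dots+x_d^2,\qquad b=\frac1{1+\tau},\qquad F(s)=\int_0^\infty b^{n/2}e^{-sb/2}\,d\tau.$$
Let $\rho_s$ be the distribution of $\tau$ with density $b^{n/2}e^{-sb/2}/F(s)$, and let $\psi(s)=\int b\,d\rho_s$. Then $F'/F=-\psi/2$, and the variance of $b$ under $\rho_s$ is $-2\psi'$.

Let $E^*$ denote expectation when $s$ has density proportional to $s^{n/2-1}e^{-(1-\alpha)s/2}F(s)^\alpha$. Since $1+T=1/(1-\alpha)$,
$$\frac{J(v)}{J(1)}=\frac{E^*j(v,\rho_s)}{E^*j(1,\rho_s)},\qquad
j(v,\rho)=\int N_1(t;0,v+T)\Big\{\int N_1(t;0,v+\tau)\,\rho(d\tau)\Big\}^{\alpha}dt.\tag{2}$$
The next lemma shows that under $E^*$ the distribution $\rho_s$ is concentrated near $\tau=0$, although the variance of $\mu$ is $T>0$.

**Lemma 2.3.** $\displaystyle E^*(1-\psi)^2\le\frac{2}{(1-\alpha)(d-3)}$.

**Proof.** Under $\rho_s$, the density of $b$ on $(0,1)$ is proportional to $b^{n/2-2}e^{-sb/2}$. Integrating the derivative of $b^{n/2-1}(1-b)e^{-sb/2}$ over $(0,1)$ gives
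$$\frac{(n-2)(1-\psi)}s=\frac{2\psi}s+\psi(1-\psi)+2\psi'.\tag{3}$$
For a bounded function $f$ with bounded derivative, integration by parts in $s$ gives
$$E^*\Big[2f'+f\cdot\Big\{\frac{n-2}s-(1-\alpha)-\alpha\psi\Big\}\Big]=0.$$
Taking $f=1$ yields $E^*s^{-1}\le1/(n-2)$. Taking $f=1-\psi$ and using (3) yields
$$(1-\alpha)E^*(1-\psi)^2=2E^*(\psi/s)\le 2/(n-2).\qquad\square$$

**Proof of Theorem 2.1.** (i) Take $\alpha=1/2$, so that $T=1$. Concavity of the square root gives
$$j(1,\rho_s)\ge\int(2\pi)^{-1/4}b^{1/4}(1+b)^{-1/2}\,d\rho_s\ge(8\pi)^{-1/4}\psi.$$

For an upper bound at $v=0$, put $z=1-\psi$ and $f(t)=\int N_1(t;0,\tau)\,\rho_s(d\tau)$. Jensen's inequality for each $\tau$ gives $\int f(t)\,t^2/(1+t^2)\,dt\le z$. By the Cauchy–Schwarz inequality and $e^{-t^2}\le1/(1+t^2)$,
$$j(0,\rho_s)^2\le\int f(t)\Big(z+\frac{t^2}{1+t^2}\Big)dt\int\frac{e^{-t^2}\,dt}{2\pi\{z+t^2/(1+t^2)\}}\le 2z\int\frac{dt}{2\pi(z+t^2)}=\sqrt z.$$
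Lemma 2.3 gives $E^*z\le2/\sqrt{d-3}<1/30$. Hence
$$\Big\{\frac{J(0)}{J(1)}\Big\}^4\le\frac{8\pi}{30}\Big(\frac{30}{29}\Big)^4<0.96.$$
By continuity, $J(1/(1+L))<J(1)$ for large $L$, and Lemma 2.2 applies.

(ii) Fix $\alpha$, and let $\delta_0$ be the point mass at $0$. For $v$ in a compact subset of $(0,1]$,
$$\sup_t|N_1(t;0,v+\tau)-N_1(t;0,v)|\le C(1-b).$$
Therefore $|j(v,\rho_s)-j(v,\delta_0)|\le C^\alpha(1-\psi)^\alpha$. Moreover, $j(v,\rho)\le(2\pi T)^{-\alpha/2}$ for all $v$ and $\rho$, by Jensen's inequality.

Put $v=1/(1+\ell)$. From (2), Lemma 2.3 and a Gaussian integral,
$$\lim_{d\to\infty}\frac{EJ(1/(1+L_d))}{J(1)}=\frac{j(v,\delta_0)}{j(1,\delta_0)}=H(\alpha)^{-1/2},\qquad H(\alpha)=v^{\alpha-1}\{(1-\alpha^2)v+\alpha^2\}.$$
We have $H(1)=1$ and
$$H'(1)=\frac{2\ell}{1+\ell}-\log(1+\ell)<0.$$
Choose $\alpha<1$ with $H(\alpha)>1$, and apply Lemma 2.2. $\square$

The example does not depend on the singularity of the two laws.

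**Corollary 2.4.** *For every $d\ge4000$, there are smooth rotation invariant densities for independent positive definite matrices $\Sigma$ and $\tilde\Sigma$ under which some $\pi_\varepsilon$ is not minimax. Thus, in these dimensions, every convex class of priors containing $\pi_{\rm I}$ and $\pi_{\rm S}$ has a member that fails to be minimax for some invariant law.*

**Proof.** Fix $L,\varepsilon,\mu$ as in Theorem 2.1(i). Let $H_1,H_2$ be independent of each other and of $e$, with a smooth rotation invariant density supported on a compact set of positive definite matrices. Put $\Sigma=I+tH_1$ and $\tilde\Sigma^{-1}=Lee^\top+tH_2$. The gain (1) is continuous on $\{\Sigma\succ0,\,W\succeq0\}$, so its mean remains negative for small $t>0$. Finally, $\pi_\varepsilon$ is proportional to a convex combination of $\pi_{\rm I}$ and $\pi_{\rm S}$. $\square$

## 3 Scale mixture priors that dominate the uniform prior

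We now consider the priors
$$\pi_h(\theta)=\int_0^\infty N_d(\theta;0,\tau I)\,h(\tau)\,d\tau.$$
For $\nu\ge0$, let $\mathcal H_\nu$ consist of the functions
$$h(\tau)=(1+\tau)^{-\nu}\exp\lambda\big(\log(1+\tau)\big)\quad\text{with}\quad 0<\int_0^\infty(1+\tau)^{-d/2}h(\tau)\,d\tau<\infty,$$
where $\lambda:(0,\infty)\to[-\infty,\infty)$ is nondecreasing and concave. Put $K(h)=\inf\{\tau:h(\tau)>0\}$. The Stein prior corresponds to $h=1\in\mathcal H_0$.

**Theorem 3.1.** *For each $\nu\ge0$ there is a constant $C_\nu$, depending only on $\nu$, with the following property. Let $d>2+2\nu$, let $h\in\mathcal H_\nu$, and let $(\Sigma,W)$ have an invariant law. Suppose that at least one of the following holds:*

*(i) $d\ge C_\nu$;*

*(ii) $K(h)\ge C_\nu$;*

*(iii) almost surely, every eigenvalue of $\Sigma W$ is less than $\dfrac{d-2-2\nu}{3(d+2\nu)}$.*

*Then $\mathcal R(\pi_h,\mu)<\mathcal R(\pi_{\rm I},\mu)$ for every $\mu$. In particular, $\pi_h$ is minimax.*

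We prepare three lemmas. Write $r=\|\theta\|$ and $\omega=\theta/r$, with $\omega=0$ when $\theta=0$. The first lemma replaces the rotation to $\mu^*$.

**Lemma 3.2.** *Let $k\ge1$ be an integer, and let $c\ge0$ be a bounded function such that $r^dc(r)$ is nondecreasing. For every invariant law and every $\mu$,*
$$E_{\Sigma,W}\big[c(r)\{{\rm tr}\,Q^k-d\,\omega^\top Q^k\omega\}\big]\ge0.$$

**Proof.** We may assume $\mu\ne0$. The expectation depends only on $\|\mu\|$, so we may take $\mu$ uniform on its sphere and independent of $(\Sigma,W)$. Condition on $\Sigma$, and choose coordinates with $\Sigma={\rm diag}(\sigma_i)$. Invariance of $W$ under sign changes shows that $D=E_WQ^k$ is diagonal, with entries $D_i$, say.

We first prove that
$$(D_i-D_j)(\sigma_i-\sigma_j)\ge0.\tag{4}$$
Let $S(x)=e^{{\rm diag}(x)/2}We^{{\rm diag}(x)/2}$ for $x\in\mathbb R^d$. Put $\chi(t)=\{t/(1+t)\}^k$ and
$$\Phi(t)=\int_0^t\frac{\chi(z)}z\,dz=\int_0^\infty\log_+(t/z)\,\chi'(z)\,dz.$$
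The product of the $l$ largest eigenvalues of $S(x)$ is
$$P_l(x)=\max_{\|\zeta\|=1}\big\|\wedge^l\big(e^{{\rm diag}(x)/2}W^{1/2}\big)\zeta\big\|^2.$$
This is a maximum of nonnegative combinations of exponentials of linear functions. It is therefore log-convex or identically zero. With $P_0=1$, it follows that
$${\rm tr}\,\Phi(S(x))=\int_0^\infty\max_{0\le l\le d}\log\{z^{-l}P_l(x)\}\,\chi'(z)\,dz$$
is convex in $x$. Its $i$th partial derivative is $\chi(S(x))_{ii}\in[0,1]$.

Hence $E_W[{\rm tr}\,\Phi(S(x))-{\rm tr}\,\Phi(W)]$ is finite, convex and symmetric in $x$. Its gradient at $x=(\log\sigma_i)_i$ is $(D_i)_i$. Monotonicity of the gradient, applied to $x$ and to $x$ with two entries exchanged, gives (4).

Next, $r=\|\mu\|(\omega^\top\Sigma\omega)^{-1/2}$, and the density of $\omega$ on the unit sphere is proportional to $(\omega^\top\Sigma\omega)^{-d/2}$, hence to $r^d$. The conditional expectation in the lemma therefore equals
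$$-\sum_{i<j}(D_i-D_j)\int f(\omega^\top\Sigma\omega)(\omega_i^2-\omega_j^2)\,d\omega$$
for a nonincreasing function $f$. Exchanging $\omega_i$ and $\omega_j$ subtracts $(\sigma_i-\sigma_j)(\omega_i^2-\omega_j^2)$ from $\omega^\top\Sigma\omega$. So the integral is nonpositive if $\sigma_i\ge\sigma_j$ and nonnegative if $\sigma_i\le\sigma_j$. Together with (4), this proves the lemma. $\square$

In the rest of this section, $\rho_s$ is the posterior distribution of $\tau$ under $\pi_h$ given $\|y\|^2=s$. Its density is proportional to $h(\tau)b^{d/2}e^{-sb/2}$, where $b=1/(1+\tau)$. Define
$$\psi(s)=\int b\,d\rho_s,\qquad\psi_2(s)=\int b^2\,d\rho_s,\qquad\kappa=\psi_2-\psi^2=-2\psi',\qquad a=d-2+2\nu.$$
The next lemma verifies the monotonicity condition of Baranchik (1970). The argument is classical; compare Strawderman (1971) and Faith (1978).

**Lemma 3.3.** *If $h\in\mathcal H_\nu$, then $\psi$ is nonincreasing, $s\psi$ is nondecreasing, and*
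$$s\psi\le a,\qquad s\kappa\le2\psi,\qquad s\psi_2\le(a+2)\psi.$$

**Proof.** Set $\lambda=-\infty$ on $(-\infty,0]$. The density of $x=sb$ is proportional to
$$x^{a/2-1}e^{-x/2}\exp\lambda(\log s-\log x).$$
The last factor is nonincreasing in $x$, so the mean $s\psi$ is at most $E\chi_a^2=a$. Concavity of $\lambda$ gives a monotone likelihood ratio, so the mean is nondecreasing in $s$. The remaining claims follow from $\kappa=-2\psi'\ge0$ and $(s\psi)'\ge0$. $\square$

For $i=0,2,4$, let $E_i$ denote expectation when $s\sim\chi^2_{d+i}(r^2)$ and $\tau\mid s\sim\rho_s$. We use the standard noncentral chi-square identities; see, for example, Bock (1975). For bounded $f$ and $y\sim N_d(\theta,I)$,
$$E[y_jf(\|y\|^2)]=\theta_jE_2f,\qquad E[y_j^2f(\|y\|^2)]=E_2f+\theta_j^2E_4f.\tag{5}$$
Summation gives $E_0[sf]=dE_2f+r^2E_4f$. Also, integration by parts in an added $\chi_2^2$ variable gives
$$E_ib-E_{i+2}b=-2E_{i+2}\psi'=E_{i+2}\kappa.\tag{6}$$

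From now on we use coordinates in which $Q={\rm diag}(q_j)$, so that $0\le q_j<1$.

**Lemma 3.4.** *Let $\rho_s'$ be $\rho_s$ conditioned on a set of probability $1-\delta(s)\ge1/2$, and define $E_i'$ using $\rho_s'$ in place of $\rho_s$. Then*
$$2G\ge-4E_0\delta+\sum_j\{A(q_j)-\theta_j^2B(q_j)\}.$$
*Here, with $\gamma=\sqrt{1-q}$ and $\bar E=\gamma^2E_4'+2\gamma(1-\gamma)E_2'+(1-\gamma)^2E_0'$,*
$$A(q)=E_0'[-\log(1-qb)]+E_2'\frac{qb(1-b)}{1-qb},\qquad B(q)=q\,\bar E\frac{b^2}{1-qb}+(\bar E-E_4')b.$$

**Proof.** Only the marginal laws of $w$ and $y$ enter (1), so we may take $w=\theta+V^{1/2}(y-\theta)$. With $s=\|y\|^2$,
$$\frac{m_{\pi_h}(w;V)}{m_{\pi_h}(y;I)}=\int\frac{N_d(w;0,V+\tau I)}{N_d(y;0,(1+\tau)I)}\,\rho_s(d\tau).$$
Restricting the integral to the chosen set and applying Jensen's inequality, we obtain
$$2\log\frac{m_{\pi_h}(w;V)}{m_{\pi_h}(y;I)}\ge2\log(1-\delta)+\sum_j\int\Big\{-\log(1-q_jb)+by_j^2-\frac{bw_j^2}{1-q_jb}\Big\}d\rho_s'.\tag{7}$$
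Substitute $w_j=\gamma_jy_j+(1-\gamma_j)\theta_j$, take expectations by (5), and use $\log(1-\delta)\ge-2\delta$. $\square$

**Proof of Theorem 3.1(i).** In this proof, $C$ denotes constants depending only on $\nu$. The symbol $o(1)$ refers to $d\to\infty$, uniformly in $h$, $\theta$ and $Q$. Put
$$d'=d+2\nu,\qquad T=r^2/d,\qquad s_0=d'(1+T),\qquad u=\psi(s_0).$$
By Lemma 3.3, $u\le d'/s_0$, and hence $Tu\le1-u$. As functions of $r$, $u$ is nonincreasing and $r^2u$ is nondecreasing.

*Step 1: concentration of $b$.* Lemma 3.3 gives $|\psi(s)/u-1|\le|s_0/s-1|$. Let $\Lambda=\sqrt{d'}+(d'-s)_+$. By Lemma A.1 in the appendix, under each $E_i$,
$$\|\psi-u\|_4\le\frac{Cu}{\sqrt d},\qquad\|\psi/s\|_2+\|\kappa+(\psi-u)^2\|_2\le\frac{Cu}{s_0},\qquad\|\Lambda\|_2\le C\sqrt d.\tag{8}$$

*Step 2: removal of small $\tau$.* Let $0<\epsilon\le1/16$. If ${\rm tr}\,Q\le1/2$, take $\rho_s'=\rho_s$. Otherwise, condition on $\tau>\epsilon/\Lambda$.

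The density of $\rho_s$ is a nondecreasing function of $\tau$ times $b^{d'/2}e^{-sb/2}$. On $(0,1/\Lambda]$, the logarithmic derivative of the latter factor is
$$\tfrac12b^2(s-d'-d'\tau)\ge-\Lambda/2.$$
Since $b\ge1/2$ on this interval,
$$\delta(s)\le\frac{e^{1/2}\epsilon}{1-\epsilon}\,\rho_s\big((0,1/\Lambda]\big)\le8\epsilon\psi_2(s)\le\frac12.$$
Thus $E_0\delta\le C\epsilon u$, and $\delta=0$ unless ${\rm tr}\,Q>1/2$. We can therefore fix $\epsilon$, depending only on $\nu$, so that in both cases
$$4E_0\delta\le\frac{u\,{\rm tr}\,Q}{16},\qquad\frac1{1-q_jb}\le C\Lambda\quad\rho_s'\text{-a.s.}\tag{9}$$

We have $\rho_s'\le2\rho_s$. By the Cauchy–Schwarz inequality and Lemma 3.3, the conditioning changes the mean of $b$ by at most $2\sqrt{\delta\kappa}\le C\sqrt d\,\psi/s$. Now (6), (8) and $T/s_0\le1/d$ give
$$\begin{gathered}
E_i'(b-u)^2\le Cu/s_0,\qquad E_i'[\Lambda(b-u)^2]\le C\sqrt d\,u/s_0,\\
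|E_i'b-u|+T|E_i'b-E_4'b|\le Cu/\sqrt d.
\end{gathered}\tag{10}$$

Let $q$ be one of the $q_j$, and put $Y=T\max_iE_i'[b^2/(1-qb)]$. The weights of $E_0'$ and $E_2'$ in $\bar E$ add up to $q$, so
$$TB(q)\le qY+o(1)\,qu.\tag{11}$$

*Step 3: a comparison polynomial.* Suppose for the moment that $u\ge1/2$. Then $T\le2(1-u)$. Using $1-u\le1-qb+|b-u|$ and (8)–(10), we obtain
$$Y\le2+C\max_iE_i'[\Lambda|b-u|]\le M,\qquad\text{and also}\qquad Y\le\frac{2(1-u)}{1-q},\tag{12}$$
where $M$ depends only on $\nu$.

Choose $x_0\in(0,1)$ and an integer $N\ge2$ with $\sum_{k=2}^Nx_0^k/k\ge M$, and put $\eta=(1-x_0)/16$. For every value of $u$, define
$$g(q)=qu\Big(\frac74-u\Big)+\sum_{k=2}^N\frac{(qu)^k}k.$$
Taylor's formula at $b=u$ and (10) give
$$A(q)\ge E_0'\sum_{k=1}^N\frac{(qb)^k}k+qE_2'[b(1-b)]=g(q)+\Big\{\frac14+o(1)\Big\}qu.\tag{13}$$
We claim that
$$qY\le g(q)-\Big\{\frac14+o(1)\Big\}qu.\tag{14}$$
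There are three cases.

If $u>1-\eta$ and $qu\ge x_0$, then (12) gives $qY\le M\le g(q)-3qu/4$.

If $u>1-\eta$ and $qu<x_0$, then $1-q\ge u-qu>15\eta$. By (12), $Y\le2/15\le u/2$. This gives (14), because $g(q)\ge3qu/4$.

If $u\le1-\eta$, then $\rho'_s$-almost surely
$$\frac{b^2}{1-qb}\le\frac{u^2}{1-qu}+Cu|b-u|+C\Lambda(b-u)^2.$$
This follows from Taylor's formula when $b\le1-\eta/2$, and from (9) otherwise. By (10) and $u\le d'/s_0$, the last two terms have expectation at most $C\sqrt d\,u/s_0$. Using $Tu\le1-u$, we get
$$Y\le\frac{u(1-u)}{1-qu}+o(1)\,u.$$
Since
$$\frac{1-u}{1-qu}\le1-u+qu\le\frac32-u+\frac{qu}2,$$
(14) follows in this case as well.

*Step 4: averaging.* For large $d$, (11), (13) and (14) give $TB(q_j)\le g(q_j)$ and $A(q_j)\ge g(q_j)+q_ju/8$. Since $\theta_j^2=Td\,\omega_j^2$, Lemma 3.4 and (9) yield
$$2G\ge{\rm tr}\,g(Q)-d\,\omega^\top g(Q)\omega+\frac{u\,{\rm tr}\,Q}{16}.$$
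The coefficients of $g$ are $u(7/4-u)$ and $u^k/k$ for $2\le k\le N$. If $d\ge2N$, each of them becomes nondecreasing in $r$ after multiplication by $r^d$. Lemma 3.2 now gives
$$E_{\Sigma,W}G\ge\tfrac1{32}E_{\Sigma,W}[u\,{\rm tr}\,Q]>0.\qquad\square$$

**Proof of Theorem 3.1(ii).** By (i), only finitely many dimensions remain. We fix one of them and let $K=K(h)$ be large. The error terms below depend only on $d$ and $\nu$.

Put $f(x)=\log m_{\pi_h}(x;I)$, so that $-\partial_j^2f=\psi-x_j^2\kappa$, evaluated at $s=\|x\|^2$. For $z>0$ define
$$k_{j,z}(x)=x_j^2\min\{z/\|x\|^2,\,1/K\}.$$
Since $b\le1/(1+K)$, Lemma 3.3 gives $x_j^2\kappa\le\psi k_{j,2}$ and $x_j^2\psi_2\le\psi k_{j,a+2}$. With $x_t\sim N_d(\theta,I-tQ)$, the heat equation gives
$$2\{Ef(w)-Ef(y)\}\ge\sum_jq_j\int_0^1E\big[\psi(\|x_t\|^2)\{1-k_{j,2}(x_t)\}\big]dt.$$
The pointwise inequality (7), with $y$ replaced by $w$ and $\delta=0$, gives
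$$2E\{\log m_{\pi_h}(w;V)-f(w)\}\ge\sum_jq_jE\big[\psi(\|w\|^2)\{1-(1+K^{-1})k_{j,a+2}(w)\}\big].$$

The function $k_{j,z}$ is bounded by $z$, has Lipschitz constant at most $2\sqrt{z/K}$, and satisfies $k_{j,z}(\theta)\le z\omega_j^2$. Moreover,
$$\|\nabla\log\psi(\|x\|^2)\|=\|x\|\kappa/\psi\le\min\{2/\|x\|,\|x\|/K\}\le\sqrt{2/K}.$$
We may therefore replace $x_t$ and $w$ by $\theta$ in each expectation on the right, at a cost of $O(K^{-1/2})\psi(r^2)$. Adding the two inequalities gives
$$\begin{aligned}
2G&\ge\psi(r^2)\sum_jq_j\{2-(a+4)\omega_j^2-O(K^{-1/2})\}\\
&=\frac{a+4}d\,\psi(r^2)\{{\rm tr}\,Q-d\,\omega^\top Q\omega\}+\Big\{\frac{d-2-2\nu}d-O(K^{-1/2})\Big\}\psi(r^2)\,{\rm tr}\,Q.
\end{aligned}$$
The first term has nonnegative mean by Lemmas 3.2 and 3.3. The second has positive mean for large $K$. $\square$

**Proof of Theorem 3.1(iii).** We apply Lemma 3.4 with $\delta=0$. By (6),
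$$A(q)\ge q\{E_0b+E_2[b(1-b)]\}=qc(r),\qquad c(r):=E_2(2\psi-\psi^2).$$
For $f=2\psi-\psi^2$, the function $sf(s)$ is nondecreasing by Lemma 3.3. Taking the divergence in $\theta$ of $\theta c(r)=E[yf(\|y\|^2)]$ gives
$$d\cdot c(r)+rc'(r)=E_0[d\cdot f+2sf']\ge0.$$
Thus $r^dc(r)$ is nondecreasing.

Let $q$ be one of the $q_j$. Then $\ell=q/(1-q)$ is an eigenvalue of $\Sigma W$, so $\ell<1/3$ and $\gamma^2>3/4$. Since $b\le1$, we have $\psi_2(s+t)\ge e^{-t/2}\psi_2(s)$ for $t\ge0$, and hence $E_i\psi_2\le2E_{i+2}\psi_2$. Using (6) and $\kappa\le\psi_2$, we get
$$\begin{aligned}
B(q)&\le q\,\frac{(2-\gamma)^2}{\gamma^2}E_4\psi_2+qE_4\kappa+(1-\gamma)^2E_2\kappa\\
&\le qE_4(\psi_2+\kappa)+q\ell\Big\{\frac4{1+\gamma}+\frac{2\gamma^2}{(1+\gamma)^2}\Big\}E_4\psi_2\\
&\le qE_4(\psi_2+\kappa)+3q\ell E_4\psi_2.
\end{aligned}$$
By (5), (6) and Lemma 3.3, we have $r^2E_4\psi_2\le(a+2)E_0\psi$ and
$$d\cdot c(r)-r^2E_4(\psi_2+\kappa)=E_0[2d\psi-s(\psi_2+\kappa)]\ge(2d-a-4)E_0\psi.$$
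Condition (iii) says that $3\ell(a+2)<2d-a-4$. Therefore $r^2B(q)<qd\,c(r)$ whenever $q>0$, and
$$2G\ge c(r)\{{\rm tr}\,Q-d\,\omega^\top Q\omega\}.$$
The inequality is strict when $Q\omega\ne0$, that is, when $W\mu\ne0$. For $\mu\neq0$ this event has positive probability, and Lemma 3.2 completes the proof. For $\mu=0$ the right-hand side is $c(0)\,{\rm tr}\,Q$, which has positive mean. $\square$

**Example 3.5.** The functions $h(\tau)=\tau^k$, $0\le k<d/2-1$, belong to $\mathcal H_0$. They give all the priors $\|\theta\|^{-t}$ with $0<t\le d-2$, including the Stein prior. These priors dominate $\pi_{\rm I}$ for every invariant law when $d\ge C_0$. For every $d\ge3$, they dominate under all invariant laws with $W\prec\Sigma^{-1}/9$ almost surely.

**Example 3.6.** Take $h(\tau)=(1+\tau)^{-\nu}1\{\tau>K\}$, which gives a proper prior when $\nu>1$. For $K=0$ these are the priors of Strawderman (1971), whose rescaled proper versions are the hyper-$g$ priors of Liang et al. (2008). For fixed $\nu$, they dominate for every invariant law in all sufficiently large dimensions.

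The choice $\nu=0$, $K=C_0$ dominates for every invariant law in every dimension $d\ge3$. The choice $\nu=5/4$, $K=C_{5/4}$ is proper and does so for every $d\ge5$.

**Example 3.7.** Concavity of $\lambda$ cannot be dropped from Theorem 3.1(i). Take $d,L,\varepsilon,\mu$ from Theorem 2.1(i), and consider the nondecreasing functions
$$h_t(\tau)=\varepsilon+\frac{1\{\tau>t\}}{\int_t^\infty(2\pi z)^{-d/2}dz}.$$
Their marginals lie between $\varepsilon m_{\pi_{\rm S}}$ and $1+\varepsilon m_{\pi_{\rm S}}$, and converge to the latter as $t\to\infty$. By dominated convergence in (1), $\pi_{h_t}$ is not minimax for large $t$.

## 4 Application to linear regression with random designs

Consider the training and future models
$$y\sim N_p(X^\top\beta,\sigma^2I_p),\qquad\tilde y\sim N_{\tilde p}(\tilde X^\top\beta,\tilde\sigma^2I_{\tilde p}),$$
where $\beta\in\mathbb R^d$, both variances are known, and $XX^\top$ is invertible. By sufficiency, this is the problem of Section 1 with
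$$\mu=\beta,\qquad\Sigma=\sigma^2(XX^\top)^{-1},\qquad W=\tilde\sigma^{-2}\tilde X\tilde X^\top.$$
The rescaled version of $\pi_h$ is a mixture of $g$-priors, and it does not involve the future design.

**Theorem 4.1.** *(i) Let $X$ and $\tilde X$ be independent, with laws invariant under left multiplication by orthogonal matrices. Suppose that the averaged risk of $\pi_{\rm I}$ is positive and finite. If $d>2+2\nu$, $h\in\mathcal H_\nu$, and one of the three conditions of Theorem 3.1 holds, then $\mathcal R(\pi_h,\beta)<\mathcal R(\pi_{\rm I},\beta)$ for every $\beta$.*

*(ii) Let all entries of $X$ and $\tilde X$ be independent standard Normal variables, with $\tilde p=1$, $\sigma^2=1$ and $\tilde\sigma^2=d/(4p)$. For every sufficiently large $d$, there is an $\varepsilon>0$ such that the rescaled version of $1+\varepsilon\pi_{\rm S}$ fails to be minimax for all sufficiently large $p$.*

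**Proof.** In (i), the pair $(\Sigma,W)$ has an invariant law, so Theorem 3.1 applies.

For (ii), apply Theorem 2.1(ii) with $L_d=4\chi_d^2/d$, noting that $4>\ell^*$. Fix the resulting $d,\varepsilon,\mu$, and put $\beta=\mu/\sqrt p$. As $p\to\infty$, almost surely,
$$\Sigma^{-1/2}\beta=(XX^\top/p)^{1/2}\mu\to\mu,\qquad\Sigma^{1/2}W\Sigma^{1/2}\to4\tilde X\tilde X^\top/d.$$
Since $M_v$ is bounded, the gain (1) of $\pi_\varepsilon$ is uniformly bounded when $W$ has rank one. Its mean therefore converges to the negative mean gain given by Theorem 2.1. $\square$

## 5 Conclusions and discussions

Rotation invariance of the two covariances does not extend the superharmonic domination theorem to all dimensions. For large $d$, the uniform prior and the Stein prior are each minimax under every invariant law, but some of their mixtures are not. In contrast, sums of superharmonic priors are always minimax when $\Sigma$ and $W$ are scalar, which is the basis of multiple shrinkage prediction (George, Liang and Xu, 2006).

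The example also separates density prediction from point prediction. In Theorem 2.1, the mean squared error of $e^\top\hat\mu$ is $d^{-1}E\|\hat\mu-\mu\|^2$. By Stein (1981), the posterior mean under every $\pi_\varepsilon$ is minimax for this loss.

Several questions remain open. The proof of Theorem 2.1 does not locate $\varepsilon$ and $\mu$ or measure the excess risk, which may be very small. We do not claim that $4000$ or $\ell^*$ is optimal, and we have not computed $C_\nu$. For $3\le d<C_0$, we have proved domination by the unmodified Stein prior only under condition (iii) of Theorem 3.1.

## Appendix A Moments of the noncentral chi-square distribution

**Lemma A.1.** *Let $s\sim\chi^2_{d+i}(r^2)$ with $i\in\{0,2,4\}$, and put $d'=d+2\nu$ and $s_0=d'(1+r^2/d)$. For $d\ge20$,*
$$\|s_0/s-1\|_4\le C/\sqrt d,\qquad\|(d'-s)_+\|_2\le C\sqrt d,$$
*where $C$ depends only on $\nu$.*

**Proof.** Write $s=(r+Z)^2+U$, where $Z\sim N_1(0,1)$ and $U\sim\chi^2_{d+i-1}$ are independent. Then $\|s-Es\|_8\le C\sqrt{s_0}$ and $|Es-s_0|\le Cs_0/d$. Hence $\|s-s_0\|_8\le Cs_0/\sqrt d$.

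We also have $\|1/U\|_8\le C/d$, which gives $\|1/s\|_8\le C/s_0$ when $r^2\le d$. When $r^2>d$, separating the event $|Z|>r/2$ gives
$$\|1/s\|_8\le4/r^2+Ce^{-r^2/64}/d\le C/s_0.$$
Hölder's inequality proves the first bound. The second follows from $(d'-s)_+\le|d'-U|$. $\square$
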